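# On the Complexity of Group Relaxation with a Random Right-Hand Side: One Knapsack Is Complete on Average

Claude

*Autonomous unpublished manuscript*

## Abstract

Gomory's *group relaxation* is exact for almost all right-hand sides, but the known proofs of its hardness rely on a specially chosen one. We prove that (a) there is one explicit list of items for which the integer knapsack problem with a uniformly random capacity, or its group relaxation, can be solved in randomised polynomial time with inverse-polynomial probability if and only if all of $\mathcal{NP}$ is easy on average; (b) when the matrix and profits are part of the input, the relaxation is $\mathcal{NP}$-hard for almost all right-hand sides, both for knapsack problems and for packing problems with a 0-1 matrix; (c) under the randomised exponential time hypothesis, a power of the group order is unavoidable in the running time, even if only a constant fraction of the right-hand sides must be solved.

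**Keywords:** integer programming; group relaxation; knapsack problem; average-case complexity

## 1 Introduction

The *group relaxation* of an integer linear program (ILP) is obtained from an optimal simplex basis by allowing the basic variables to become negative. Its appeal comes from Gomory's asymptotic theorem [10, 11]. For a fixed matrix and objective, the relaxation is exact for almost all feasible right-hand sides, and finitely many tables then give all of the optimal solutions.

Dokka, Letchford & Mansoor [7] proved that the relaxation is $\mathcal{NP}$-hard for knapsack and set packing problems. Their reductions need one particular right-hand side, whereas Gomory's theory concerns typical ones. One could therefore still hope to solve the relaxation quickly for most right-hand sides, perhaps after preprocessing the matrix. We settle this question under standard assumptions:

- There is a single explicit list of knapsack items for which the problem is *complete on average*, although its only input is a uniformly random $n$-bit capacity. Suppose that a polynomial-time algorithm comes within an additive $n^{1-\epsilon}$ of the optimum for an inverse-polynomial fraction of the capacities. Then every problem in $\mathcal{NP}$ is easy on average, under every efficiently samplable distribution. The converse also holds. Both statements apply to the group relaxation too, and have versions that allow preprocessing.
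- When the matrix and profits are part of the input, the group relaxation is $\mathcal{NP}$-hard for almost all right-hand sides. This holds for the integer and 0-1 knapsack problems and, in the strong sense, for packing problems with a 0-1 matrix and capacities drawn from $\{T+1,\ldots,2T\}$, with $T$ even.
- Gomory's algorithm takes time proportional to the group order $D$. Under the randomised exponential time hypothesis, this factor cannot be reduced to $D^{o(1)}$, even for a constant fraction of the right-hand sides.

Section 2 reviews earlier work, and Section 3 describes the gadget on which most of the proofs rest. The first result is proved in Section 4, and the other two in Section 5. Section 6 lists some open questions.

We abbreviate "group relaxation" to "GR" and "knapsack problem" to "KP". All algorithms may be randomised, and their success probabilities are taken over both the random input and their own random choices. The *support* of an integer in a positional numeral system is the set of positions at which its digit is non-zero. We write $[P]$ for the number that is 1 if the statement $P$ holds and 0 otherwise.

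## 2 Literature Review

### 2.1 Group relaxation

Let $C$ be a finite set of positive integers, called *coins*, with $1\in C$ and $D=\max C\ge 2$. The *change-making problem* is

$$z(b)=\min\Big\{\sum_{a\in C}x_a:\ \sum_{a\in C}a\,x_a=b,\ x\in\mathbb{Z}_+^C\Big\}. \tag{1}$$

It is $\mathcal{NP}$-hard in the worst case [20]. We call $\sum_a x_a$ the *cost* of $x$. Problem (1) is equivalent to the integer KP

$$\max\Big\{\sum_{a\in C}(2a-1)x_a:\ \sum_{a\in C}a\,x_a\le b,\ x\in\mathbb{Z}_+^C\Big\}. \tag{2}$$

Indeed, a solution with slack $s$ has profit $2b-2s-\sum_a x_a$, and it always pays to replace a unit of slack by the coin 1. So the optimal profit is $2b-z(b)$.

For $b>0$, the LP relaxation has a unique optimum, in which only $x_D$ is basic. The GR therefore allows $x_D$ to be any integer. Let $z^G(b)$ be its minimum cost, so that the GR bound for (2) is $2b-z^G(b)$. Every feasible solution of the GR satisfies

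$$\sum_{a\in C}x_a=\frac bD+\sum_{a<D}\Big(1-\frac aD\Big)x_a. \tag{3}$$

Among any $D$ coins smaller than $D$, some non-empty subset has a total divisible by $D$, and can be traded for fewer copies of $D$. Hence an optimal solution uses fewer than $D$ smaller coins, and $z(b)=z^G(b)$ for $b\ge D^2$. This is the one-row case of the asymptotic theorem.

In general, the GR is a shortest-path problem on a group whose order $D$ is the absolute determinant of the basis. Thus almost all right-hand sides can be handled in polynomial time when the subdeterminants are bounded (see [22]). Oertel *et al.* [21] show that, for typical right-hand sides, sparsity and proximity are better than the known worst-case bounds.

On the negative side, the GR is strongly $\mathcal{NP}$-hard in general [8]. The reductions in [7] use $b\equiv-1\pmod D$ for KPs, and the all-ones right-hand side for set packing. Aliev [2] proves that it is $\mathcal{NP}$-hard to compute the maximum of the group problem over all right-hand sides.

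### 2.2 Average-case complexity

We say that $\mathcal{NP}$ is *easy on average* if every $L\in\mathcal{NP}$ has an algorithm that, given $\delta>0$ and a uniformly random $r\in\{0,1\}^\ell$, runs in time polynomial in $\ell/\delta$ and decides whether $r\in L$ with error probability at most $\delta$. The following result is due to Ben-David *et al.* [4] and Impagliazzo & Levin [14]; see [5], Chapters 4 and 5.

**Fact 1** *Suppose that $\mathcal{NP}$ is easy on average. Take any $\mathcal{NP}$ search problem, and any distribution on its instances that can be sampled in time polynomial in $\ell$. Then there is an algorithm, running in time polynomial in $\ell/\delta$, such that the probability that a witness exists but is not found is at most $\delta$.*

In particular, one-way functions would not exist. The reductions behind Fact 1 are black-box. It therefore also holds for algorithms that receive polynomially many bits of *advice*, depending only on $\ell$ and $\lceil 1/\delta\rceil$.

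Levin [16] gave the first problem that is easy on average only if all of $\mathcal{NP}$ is. Few such problems are known under uniform distributions; one is the colouring problem in [17]. Livne [18] showed that the standard $\mathcal{NP}$-complete problems have complete versions, but under distributions built for the purpose.

### 2.3 Fixed and random matrices

Decoding a linear code and solving a subset-sum problem remain hard when the matrix is fixed in advance, provided that the target is chosen by an adversary [6, 19]. With random profits, the 0-1 KP is easy [3]. Certain problems with a random matrix are hard under assumptions about lattice problems [1, 24], but they are not known to be complete on average.

We borrow two ideas. The first is from Guruswami *et al.* [12], who reduce set covering to the covering radius of a binary code by using every vector supported on a set as a column. We adapt this to digits with carries, and make the random target also supply the input of a computation. The second is Yao's direct-product amplification [25]; see also [9, 13].

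## 3 Reading a Formula from the Digits

Call a CNF formula *sparse* if each literal occurs in at most two clauses. Any formula can be made sparse by giving each occurrence of a repeated variable its own copy, and linking the copies by a cycle of implications [23]. Afterwards, each variable occurs in at most three clauses.

Let $\varphi$ be a sparse formula with $\nu$ variables, of which $\ell\ge0$ are designated as *inputs*. Let $R$ be an even radix. A *block* for $\varphi$ consists of $M$ digit positions in base $R$. There is one position for each variable, one for each clause, and a highest position called the *guard*.

The set $C(\varphi,R)$ consists of the positive integers below $R^M$ of the following two types. Each type has a set of positions called its *scope*.

- For each position $i$, every integer with support $\{i\}$. The scope is $\{i\}$.
- For each literal $\lambda$, every integer supported within the scope of $\lambda$. This scope consists of the variable of $\lambda$ and the clauses containing $\lambda$. If the variable is an input, we require its digit to be at least $R/2$ when $\lambda$ is positive, and less than $R/2$ when $\lambda$ is negative.

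There are at most $MR+2\nu R^3$ such coins. If a coin has several types, we fix one of them.

For $0\le y<R^M$, define $r(y)\in\{0,1\}^\ell$ by setting an input to 1 exactly when its digit in $y$ is at least $R/2$. Given an integer $1\le K\le R/2$, call $y$ *regular* if each of its digits, reduced modulo $R/2$, is at least $K$. If $y$ is uniformly random, then $r(y)$ is uniform and, independently of $r(y)$,

$$\Pr(y\text{ is irregular})\le 2KM/R. \tag{4}$$

**Lemma 1** *(a) If some extension of $r(y)$ violates at most $f$ clauses, then $y$ is a sum of at most $\nu+1+f$ coins with disjoint supports.*

*(b) Let $y$ be regular. Let $X$ be a multiset of at most $K$ coins, and let $0\le\kappa<K$ and $\kappa'\ge0$ be integers with*

$$\kappa+\sum_{a\in X}a=y+\kappa'R^M. \tag{5}$$

*Then $|X|\ge\nu+1+[\kappa'>0]$. If equality holds, a satisfying extension of $r(y)$ can be read from $X$ in polynomial time.*

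**Proof.** For (a), allocate each satisfied clause to one of its true literals. For each true literal, take the number that agrees with $y$ at its variable and at its allocated clauses, and is zero elsewhere. The definition of $r(y)$ ensures that this is a coin or zero. Use single-digit coins for the guard and the violated clauses, and discard any zeros.

For (b), perform the addition (5) digit by digit, treating $\kappa$ as the first carry. Every carry is less than $K$, by induction, since $K(R-1)+K-1<KR$. A position outside the scopes of all coins in $X$ would have a digit equal to its carry, contrary to regularity. So the scopes cover all positions.

No scope contains more than one of the $\nu+1$ variable and guard positions. Moreover, if only one coin covers the guard, the sum at the guard is less than $R+K$. Regularity then forces $\kappa'=0$. This proves the inequality.

Suppose that equality holds. Then each variable position lies in exactly one scope, and every remaining coin is a guard coin. Hence the literals whose coins appear in $X$ are consistent, and each clause contains one of them.

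Finally, consider such a literal on an input variable. Its coin has digit $y_i-\kappa_i$ at that variable, where $y_i$ is the digit of $y$ and $\kappa_i<K$ is the carry. By regularity, $y_i-\kappa_i\ge R/2$ if and only if $y_i\ge R/2$. So the literal agrees with $r(y)$. Any extension of $r(y)$ that makes all these literals true satisfies $\varphi$. □

When equality holds in (b), we call the block *tight*.

**Example 1:** Let $\varphi=(v\vee w)\wedge(\neg w)$, with input $v$, and let $R=100$ and $K=5$. From right to left, the positions are $v$, $w$, the two clauses and the guard. The number $37|12|85|29|64$ sets $v=1$, and it is the sum of three coins:

$$37|00|00|00|00\;+\;00|12|00|29|00\;+\;00|00|85|00|64.$$

The number $37|12|85|29|14$ sets $v=0$, and it needs four coins. □

We will place blocks side by side in a longer numeral system. A block whose lowest position has place value $W$ contributes the coins $Wa$, for $a\in C(\varphi,R)$. Its *content* in $b$ is $y=\lfloor b/W\rfloor\bmod R^M$, and we call the block regular if $y$ is. Every other coin will be either smaller than $W$ or a multiple of $WR^M$.

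Suppose that $D$ is a multiple of $WR^M$, and that a feasible solution of the GR uses at most $K$ coins smaller than $WR^M$. Then the coins smaller than $W$ have total $(b\bmod W)+\kappa W$, and those smaller than $WR^M$ have total $(b\bmod WR^M)+\kappa'WR^M$, where $0\le\kappa,\kappa'<K$. Subtracting, we see that the coins used in the block, divided by $W$, satisfy (5). So Lemma 1(b) applies to the block whenever it is regular.

## 4 A Knapsack That Is Complete on Average

This section is devoted to our main result.

**Theorem 1** *There is a set $\mathcal{C}$ of positive integers, containing all powers of two, such that $\mathcal{C}_n=\{a\in\mathcal{C}:a<2^n\}$ can be listed in time polynomial in $n$, and such that the following holds. Consider either problem (1) or its GR, with $C=\mathcal{C}_n$ and $b$ uniform in $\{0,\ldots,2^n-1\}$. Then these statements are equivalent, where (a)–(c) refer to all sufficiently large $n$:*

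*(a) For some constants $\epsilon,c>0$, a polynomial-time algorithm finds, with probability at least $n^{-c}$, a feasible solution whose cost exceeds the optimum by at most $n^{1-\epsilon}$.*

*(b) A polynomial-time algorithm computes the optimal value with probability at least $0.9$.*

*(c) For every constant $c$, a polynomial-time algorithm finds an optimal solution with probability at least $1-n^{-c}$.*

*(d) $\mathcal{NP}$ is easy on average.*

*They remain equivalent if all of the algorithms are allowed polynomial advice.*

The exponent $1-\epsilon$ cannot be raised to 1, since the binary expansion of $b$ uses at most $n$ coins.

### 4.1 The coins

Fix a standard enumeration of the non-deterministic Turing machines. Number the triples $(e,\ell,t)$ of positive integers in order of their largest entry. The index $j$ of a triple then satisfies $\max\{e,\ell,t\}\le j\le\max\{e,\ell,t\}^3$.

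In time polynomial in $j$, one can build a circuit that takes $r\in\{0,1\}^\ell$ and a sequence of non-deterministic choices, and tests whether machine $e$ accepts $r$ within $t$ steps. Write down the usual clauses for its gates and one unit clause for its output. Make the formula sparse, and designate one copy of each bit of $r$ as an input. Call the result $\varphi_j$, and let $M_j$ be the length of its block.

Put $\chi(r)=0$ if machine $e$ accepts $r$ within $t$ steps, and $\chi(r)=1$ otherwise. Evaluating the circuit correctly violates at most the output clause. So $\chi(r)$ is the least number of clauses violated by an extension of $r$.

We use a mixed-radix numeral system whose positions are divided into consecutive *stages* $q=0,1,2,\ldots$. Stage $q$ has $2^q$ positions, each of radix $R_q=16^{q+1}$. For each $j$ in turn, we place in it

$$k_{q,j}=\big\lfloor 2^q/(2j^2M_j)\big\rfloor$$

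blocks for $\varphi_j$, one after another. They fit, because $\sum_j 1/(2j^2)<1$. The set $\mathcal{C}$ consists of the coins of all these blocks, together with all positive integers that have a single non-zero digit.

The radices are powers of two, so every power of two is a coin. Each coin below $2^n$ lies in a stage with $2^q\le n$, and the coins of stage $q$ can be listed in time polynomial in $2^q$.

### 4.2 Two lemmas

Fix $j$ and $q\ge7$. Write $k=k_{q,j}$, $M=M_j$ and $R=R_q$, and let $\nu$ be the number of variables of $\varphi_j$. From now until the end of Section 4, "block" means one of the $k$ blocks for $\varphi_j$ in stage $q$.

Let $n$ be the total number of bits in stages $0,\ldots,q+1$, and put $K=4n$. Then

$$2^q\le n\le16(q+2)2^q. \tag{6}$$

When $b$ is uniform below $2^n$, the contents of the blocks are independent and uniform. By (4), the expected number of irregular blocks is at most

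$$2K\,2^q/R\le8(q+2)4^{-q}\le1/100. \tag{7}$$

Let $\mathrm{opt}(b)$ denote $z(b)$ or $z^G(b)$, according to the problem under consideration. In both cases $\mathrm{opt}(b)\le n$.

**Lemma 2** *(i) Let $x$ be feasible, with cost at most $\mathrm{opt}(b)+\Delta$, where $\Delta\le n$. Among the regular blocks whose content $y$ has $\chi(r(y))=0$, all but at most $\Delta$ are tight.*

*(ii) If $b$ and $b'$ differ only in one block, where they have regular contents $y$ and $y'$, then*

$$\mathrm{opt}(b)-\mathrm{opt}(b')=\chi(r(y))-\chi(r(y')).$$

**Proof.** The largest coin $D$ is at least $2^{n-1}$ and lies in stage $q+1$. All coins of earlier stages are at most $D/2$. By (3), a solution of cost at most $2n$ uses at most $K$ of these earlier coins. So each block satisfies (5), for some $X$ and some $\kappa,\kappa'<K$.

Consider a regular block with content $y$, and let $y'$ be any regular content. Subtracting $\kappa$ from $y'$ changes only its lowest digit, and $r(y'-\kappa)=r(y')$. By Lemma 1(a), $y'-\kappa$ is a sum of at most $\nu+1+\chi(r(y'))$ coins.

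Replace $X$ by these coins. If $\kappa'>0$, also add the coin with the single digit $\kappa'$ in the position just above the block. This gives a feasible solution for the amount obtained from $b$ by replacing $y$ with $y'$. The cost falls by at least

$$|X|-\big(\nu+1+[\kappa'>0]\big)-\chi(r(y')). \tag{8}$$

For (i), take $y'=y$. In a regular block with $\chi(r(y))=0$ that is not tight, (8) is at least 1. Each such replacement preserves the total, so all of them can be made at once. Hence there are at most $\Delta$ of them.

For (ii), start from an optimal solution for $b$. By Lemma 1(b), the quantity (8) is at least $\chi(r(y))-\chi(r(y'))$. This gives one inequality, and the other follows by symmetry. □

The next lemma is a standard sampling argument (cf. [13, 25]).

**Lemma 3** *Let $r_1,\ldots,r_k$ be independent and uniform in $\{0,1\}^\ell$. On the same probability space, let $S$ be an event of probability at least $p$, and let $J\subseteq\{1,\ldots,k\}$ be a random set with $|J|\le\delta k/4$ whenever $S$ occurs. Define*

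$$f(r)=\frac1k\sum_{i=1}^k\Pr\big(S\text{ and }i\notin J\mid r_i=r\big).$$

*If $\exp(-\delta k/8)\le p/2$, then $f(r)\ge p/8$ for all but a fraction $\delta$ of the strings $r$.*

**Proof.** Suppose that the set $Z=\{r:f(r)<p/8\}$ has density $\zeta>\delta$. Let $H$ be the number of indices $i\notin J$ with $r_i\in Z$ if $S$ occurs, and let $H=0$ otherwise. By the definition of $f$, we have $\mathbb{E}H<k\zeta p/8$.

By Chernoff's bound, at least $k\zeta/2$ of the $r_i$ lie in $Z$, except with probability $\exp(-k\zeta/8)\le p/2$. So $H\ge k\zeta/4$ with probability at least $p/2$. This gives $\mathbb{E}H\ge k\zeta p/8$, a contradiction. □

### 4.3 Proof of Theorem 1

Plainly, (c) implies both (a) and (b).

**(a) implies (d).** We may assume that $\epsilon<1$. Let $L\in\mathcal{NP}$ be accepted by machine $e$ in polynomial time $t(\ell)$. Given $\ell$ and $\delta$, let $j$ be the index of $(e,\ell,t(\ell))$. Both $j$ and $M_j$ are polynomial in $\ell$. By (6), we can choose $q$, with $2^q$ polynomial in $\ell/\delta$, so that $n$ exceeds any prescribed constant and

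$$8n^{1-\epsilon}\le\delta k.$$

Run the algorithm from (a) on a uniformly random $b$, and let $r_i$ be the input string of block $i$. Let $S$ be the event that the algorithm succeeds and at most $n^{1-\epsilon}$ blocks are irregular. By (7) and independence, the second condition fails with probability at most $100^{-n^{1-\epsilon}}$. So $S$ has probability at least $p=n^{-c}/2$.

Let $J$ be the set of indices $i$ such that $r_i\in L$, but the coins returned in block $i$ do not yield a satisfying extension of $r_i$ by the procedure of Lemma 1(b). When $S$ occurs, Lemma 2(i) gives $|J|\le2n^{1-\epsilon}\le\delta k/4$. Also, $\exp(-\delta k/8)\le\exp(-n^{1-\epsilon})\le p/2$. So Lemma 3 applies.

Now, given $r$, choose $i$ uniformly, and choose $b$ uniformly subject to $r_i=r$. This merely fixes $\ell$ bits of $b$. Run the algorithm, and accept if block $i$ yields an extension of $r$ that satisfies $\varphi_j$. Repeat this $\lceil(8/p)\ln(1/\delta)\rceil$ times.

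A string outside $L$ is never accepted. A string in $L$ with $f(r)\ge p/8$ is missed with probability at most $\delta$. The overall error is thus at most $2\delta$, and the running time is polynomial in $\ell/\delta$.

**(b) implies (d).** Given $L\in\mathcal{NP}$, let $L'$ consist of all strings that begin with 1, together with the strings $0r$ for $r\in L$. Choose $j$ as above for $L'$ and length $\ell+1$. Then choose $q$ so that $n$ is sufficiently large and $k\ge25/\delta$.

Let $F(r_1,\ldots,r_k)$ be the probability that the algorithm is correct, given the input strings of the blocks. Define

$$f(u)=\frac1k\sum_{i=1}^k\mathbb{E}[F\mid r_i=u].$$

The mean of $f$ is at least $0.9$. The random variables $\mathbb{E}[F\mid r_i]-\mathbb{E}F$ are projections of $F-\mathbb{E}F$ onto mutually orthogonal subspaces. Together with the convexity of the variance, this gives

$$\mathrm{Var}\,f\le\frac1k\sum_{i=1}^k\mathrm{Var}\,\mathbb{E}[F\mid r_i]\le\frac{\mathrm{Var}\,F}{k}\le\frac1{4k}.$$

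By Chebyshev's inequality, $f(0r)\ge0.8$ for all but a fraction $2\delta$ of the strings $r$. Moreover, the mean of $f$ over the strings that begin with 1 is at least $0.9-1/(2\sqrt k)\ge0.8$.

Given $r$, choose $i$ uniformly, and choose $b$ uniformly subject to $r_i=0r$. Obtain $b'$ from $b$ by redrawing block $i$, subject to its first input bit being 1. Run the algorithm on both amounts.

Suppose that $f(0r)\ge0.8$. Then, with probability at least $1-0.2-0.2-0.02=0.58$, both answers are correct and both contents are regular. In that case, by Lemma 2(ii), the two answers are equal exactly when $r\in L$. A majority vote over $O(\log(1/\delta))$ trials has overall error at most $3\delta$.

**(d) implies (c).** By (3), $\mathrm{opt}(b)$ is an integer between 0 and $n$. By Subsection 2.1, optimal solutions have polynomial encoding length. So consider the $\mathcal{NP}$ search problem of finding, given $b$ and $\theta$, a feasible solution of that length and of cost at most $\theta$.

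Draw $b$ uniformly, and draw $\theta$ uniformly from $\{0,\ldots,Q-1\}$, where $Q\le2n$ is the least power of two above $n$. Take the algorithm of Fact 1 with $\delta=n^{-c}/Q$. Run it for every $\theta$, and return the best feasible solution found. The run with $\theta=\mathrm{opt}(b)$ fails with probability at most $Q\delta=n^{-c}$.

All of these reductions use the given algorithm as a black box, so they also apply in the presence of advice. □

The version with advice bears directly on Gomory's tables. Suppose that $\mathcal{NP}$ is not easy on average with advice. Then no table of polynomial size, however long it takes to compute, lets a polynomial-time algorithm solve the GR for an inverse-polynomial fraction of the capacities at all large $n$.

Note also that (2) has only one constraint, so its surrogate dual bound equals its optimal value. Statement (b) can therefore be read as a result on the surrogate dual studied in [7].

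## 5 Hardness for Almost All Right-Hand Sides

We now let the matrix and profits be part of the input. This allows us to use worst-case assumptions, while the right-hand side remains random.

### 5.1 Knapsack problems

**Theorem 2** *Given a sparse formula $\varphi$ and an integer $h\ge1$, one can construct a coin set $C$ and an integer $\tau$, in time polynomial in $h$ and the size of $\varphi$, with the following property. For every $b\ge0$ outside a fraction at most $2^{-h}$ of the residue classes modulo $D$,*

$$\varphi\text{ is satisfiable}\iff z(b)\le\lfloor b/D\rfloor+\tau\iff z^G(b)\le\lfloor b/D\rfloor+\tau.$$

**Proof.** Designate no inputs, and set

$$k=h(\nu+2),\qquad\tau=k(\nu+1),\qquad K=2\tau+1,\qquad R=4kMK.$$

Place $k$ blocks for $\varphi$ side by side in base $R$, and add the coin $D=R^{kM}$. Call a residue *exceptional* if it has at least $h$ irregular blocks. By (4), the fraction of exceptional residues is at most $\binom kh(2k)^{-h}\le2^{-h}$.

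If $\varphi$ is satisfiable, Lemma 1(a) gives $z^G(b)\le z(b)\le\lfloor b/D\rfloor+\tau$ for every $b$.

Conversely, suppose that $z^G(b)\le\lfloor b/D\rfloor+\tau$. Two coins at the guard of the highest block can be replaced by at most one such coin and at most one copy of $D$. So some optimal solution has at most one coin there.

All other coins below $D$ are smaller than $D/R$, and by (3) this solution uses at most $2\tau$ of them. It therefore uses at most $K$ coins below $D$, and their total is less than $2D$. Hence $x_D\ge\lfloor b/D\rfloor-1$, and so in fact it uses at most $\tau+1$ coins below $D$.

If $\varphi$ were unsatisfiable, each regular block would contain at least $\nu+2$ coins, by Lemma 1(b). For a residue that is not exceptional, this makes at least $(k-h+1)(\nu+2)=\tau+\nu+2$ coins, a contradiction. □

In what follows, $N$ denotes the encoding length of $C$. For definiteness, we draw $b$ uniformly from $\{0,\ldots,D^3-1\}$, where the GR is exact with probability at least $1-1/D$. The proofs use only the uniformity of $b\bmod D$.

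**Corollary 1** *Unless $\mathcal{NP}\subseteq\mathcal{BPP}$, no polynomial-time algorithm for (1) or its GR finds an optimal solution with probability at least $N^{-c}$ for every $C$, where $c$ is a constant. Nor does one compute the optimal value with probability at least $2/3$ for every $C$.*

**Proof.** Apply Theorem 2 with $h$ equal to the size of $\varphi$, so that $2^{-h}=o(N^{-c})$. Consider the probability that the algorithm returns a feasible solution of cost at most $\lfloor b/D\rfloor+\tau$. It is at least $N^{-c}-2^{-h}$ if $\varphi$ is satisfiable, and at most $2^{-h}$ otherwise. Polynomially many samples distinguish the two cases. For the value, the corresponding bounds are $2/3-2^{-h}$ and $1/3+2^{-h}$. □

For the 0-1 KP, the natural capacities range from zero to the total weight.

**Proposition 1** *Given a sparse formula $\varphi$ and $0<\epsilon<1$, one can construct the items of a 0-1 KP and integers $D$ and $\tau$, in time polynomial in $1/\epsilon$ and the size of $\varphi$, with the following property. For all but a fraction $\epsilon$ of the capacities $b$ between zero and the total weight, $\varphi$ is satisfiable if and only if the GR bound is at least $2b-\lfloor b/D\rfloor-\tau$. The same holds for the optimal profit.*

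**Proof.** Apply Theorem 2 with $h=\lceil\log_2(2/\epsilon)\rceil$. Take one item for each coin below $D$, and $Q=\lceil2|C|/\epsilon\rceil$ items of weight $D$, with profits as in (2). For all but a fraction $\epsilon$ of the capacities, $b<QD$ and its residue is not exceptional. In particular, $D$ does not divide $b$.

For such $b$, a basic optimal LP solution uses only items of weight $D$, exactly one of them fractionally. The GR drops both bounds on that item, and drops the upper bounds on the lighter items. So its bound is $2b-z^G(b)$.

Finally, if $\varphi$ is satisfiable, the solution supplied by Lemma 1(a) uses no coin below $D$ twice. It is therefore feasible for the 0-1 KP. □

### 5.2 Packing problems with a 0-1 matrix

Here there are no carries. We combine the set covering construction of [12] with the triangles used for set packing in [7].

**Theorem 3** *Given a sparse formula $\varphi$ and an integer $h\ge1$, one can construct, in time polynomial in $h$ and the size of $\varphi$, a 0-1 matrix $A$ with $m$ rows, a vector $p$ of polynomially bounded positive integers and an integer $\tau$, with the following property. Let $T\ge2$ be even, and let $b$ be uniform in $\{T+1,\ldots,2T\}^m$. Then the GR of*

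$$\max\{p^Tx:\ Ax\le b,\ x\ge0,\ x\text{ integral}\}$$

*is exact. With probability at least $1-2^{-h}$, its value is at least $2\|b\|_1-\tau$ if and only if $\varphi$ is satisfiable.*

**Proof.** Form a set system whose elements are the variables and clauses of $\varphi$, and whose sets are the singletons and the scopes of the literals. It has a cover of size $\nu$ if $\varphi$ is satisfiable, and needs at least $\nu+1$ sets otherwise. Take $h$ disjoint copies, with $E$ elements in all, and put $\tau=h\nu$.

Give each element $\lceil\log_2(2E)\rceil$ coordinates. Let $V$ consist of the non-zero 0-1 vectors that are supported on the coordinates of a single set. Sets have at most three elements, so $|V|$ is polynomial. With three rows for each coordinate $i$, the ILP is

$$\begin{array}{ll}\max&\sum_{v\in V}(2\|v\|_1-1)x_v+4\sum_i(u_i+u_i'+u_i'')\\ \text{s.t.}&\sum_{v\in V}v_ix_v+u_i+u_i'\le b_i\\ &u_i+u_i''\le b_i'\\ &u_i'+u_i''\le b_i'',\end{array}$$

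where all variables are non-negative integers.

In terms of the slack vector $s$, the profit is $2\|b\|_1-2\|s\|_1-\sum_vx_v$. Each triple $b_i,b_i',b_i''$ satisfies the strict triangle inequalities. So the LP has a unique optimum, with $x=0$, $s=0$ and all of $u,u',u''$ positive.

The GR drops non-negativity on $u,u',u''$. Their integrality amounts to the conditions

$$\sum_vv_ix_v+s_i+s_i'+s_i''\equiv y_i\pmod2,$$

where $y_i=(b_i+b_i'+b_i'')\bmod2$. A unit of slack can be replaced by a unit vector from $V$ at a gain. Hence the GR bound is $2\|b\|_1-g$, where $g$ is the least number of vectors from $V$ that sum to $y$ modulo 2.

This number $g$ equals the least number of sets that cover the elements on which $y$ is non-zero, and it is attained by vectors with disjoint supports. For such vectors, $\sum_vv_ix_v\le1$, and $u,u',u''$ remain non-negative. So the GR is exact.

If $\varphi$ is satisfiable, then $g\le\tau$. Otherwise, $g>\tau$ unless $y$ vanishes on at least $h$ elements. Since $y$ is uniform, that has probability at most $\binom Eh(2E)^{-h}\le2^{-h}$. □

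Taking $T=2$, we obtain strong $\mathcal{NP}$-hardness even when each capacity is independently 3 or 4 with equal probability.

### 5.3 Dependence on the order of the group

The *randomised exponential time hypothesis* states that, for some $\sigma>0$, no bounded-error algorithm decides 3-SAT with $\nu$ variables in time $O(2^{\sigma\nu})$. By the sparsification lemma [15] and the transformation in Section 3, we may assume, after decreasing $\sigma$, that each variable occurs in at most three clauses.

To exploit this hypothesis we need $D=2^{O(\nu)}$. We therefore work in base 4, and use a code to protect against small digits.

**Theorem 4** *Assume the randomised exponential time hypothesis. Then there is a constant $\gamma>0$ such that no algorithm for (1) or its GR, running in time $D^\gamma N^{O(1)}$, finds an optimal solution with probability at least $\epsilon$ for every $C$, where $\epsilon>0$ is any constant. Nor does such an algorithm compute the optimal value with probability at least $2/3$ for every $C$.*

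**Proof.** Let $\varphi$ be a formula as above, and let $k$ and $h$ be constants to be chosen later. Split the clauses into $k$ parts of size at most $\lceil3\nu/k\rceil$. A *label* of a part is an assignment to its variables that satisfies its clauses. We may assume that every part has a label.

For $i<j$, let $v_{ij}$ be the number of variables shared by parts $i$ and $j$. Then $\sum_{i<j}v_{ij}\le3\nu$. Encode the assignments to these shared variables by a binary code $E_{ij}$, of length $4(2v_{ij}+h)$ and minimum distance at least $2v_{ij}+h$. Such a code exists by the Gilbert–Varshamov bound, and the greedy algorithm finds it in time $2^{O(v_{ij}+h)}$. For a label $\alpha$, let $E_{ij}(\alpha)$ be the codeword of its restriction to the shared variables.

Each part receives $h$ consecutive *private* positions in base 4, and position 0 is one of these. Each pair $i<j$ receives two positions, $(i,j,t,0)$ and $(i,j,t,1)$, for each coordinate $t$ of its code. The total number of positions is $M\le48\nu+O(k^2h)$. The scope of a label $\alpha$ of part $i$ consists of:

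- the private positions of part $i$;
- the positions $(i,j,t,E_{ij}(\alpha)_t)$, for all $j>i$ and all $t$;
- the positions $(j,i,t,1-E_{ji}(\alpha)_t)$, for all $j<i$ and all $t$.

The *main coins* are the positive integers supported within a scope. For each of them, we fix one part and label to which it belongs. We add the guard coins $u4^M$, for $1\le u<2^h$, and the coin $D=2^h4^M$.

For fixed $k$ and $h$, we have $D=O(2^{96\nu})$. Each scope has $O(\nu/k+kh)$ positions, and each part has $2^{O(\nu/k)}$ labels. So both $N$ and the construction time are $O(2^{c_0\nu/k})$, for an absolute constant $c_0$.

If $\varphi$ is satisfiable, the scopes of the labels induced by a satisfying assignment partition the positions. So $z(b)\le\lfloor b/D\rfloor+k+1$ for every $b$.

Call $y=b\bmod D$ *typical* if the following conditions hold.

1. $\lfloor y/4^M\rfloor\ge2k+2$.
2. The private digits of each part form a number that is at least $k$.
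3. Whenever labels of parts $i<j$ disagree on a shared variable, some position of the pair $i,j$ lies outside both scopes and has digit at least 2.

In condition 3, distinct codewords leave at least $2v_{ij}+h$ positions uncovered, and there are at most $4^{v_{ij}}$ pairs of codewords. So the condition fails for a given pair of parts with probability at most $2^{-h}$. Adding the failure probabilities of all three conditions, we find that $y$ is typical except with probability $6k^22^{-h}$.

Now suppose that $y$ is typical and $z^G(b)\le\lfloor b/D\rfloor+k+1$. As in the proof of Theorem 2, take an optimal solution with at most one guard coin. By (3), it has at most $2k+2$ main coins, so their carry into the guard is less than $2k+2$. By condition 1, it has exactly one guard coin, and $x_D=\lfloor b/D\rfloor$. It therefore has at most $k$ main coins, and all carries are less than $k$.

By condition 2, every part supplies a main coin, and hence exactly one. Each position now lies in at most two of the chosen scopes, so all carries are at most 1. Thus every position with digit at least 2 lies in a chosen scope. By condition 3, the chosen labels agree, and $\varphi$ is satisfiable.

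Set $\gamma=\sigma/200$, and suppose that an algorithm as in the statement runs in time $O(D^\gamma N^c)$, with $c\ge1$. Choose $k$ with $c\,c_0/k\le\sigma/2$. Then choose $h$ with $6k^22^{-h}\le\min\{\epsilon/2,1/10\}$. As in Corollary 1, a constant number of runs on random capacities decides $\varphi$ with bounded error. This takes time $O(2^{\sigma\nu})$, a contradiction. □

## 6 Final Remark

The coin set in Theorem 1 is explicit, but it was designed to simulate computations. It would be interesting to know whether some coin set with a simple arithmetic definition is also complete on average. We also do not know whether the additive error in statement (a) can be replaced by a constant relative error. Finally, Theorem 4 leaves open the best exponent of $D$ for a random right-hand side.
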